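# Capacity Management in a Pandemic: A Short Proof for One Period and a Counterexample for Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande, Marla, Scheller-Wolf and Singh (2022) model a hospital that divides its capacity among an emergency department and two clinics while patients balk, return and change severity. Their main theorem asserts that, over any number of periods, some optimal policy uses a single-period extreme point in every period. We give a short proof for one period and show that the assertion is false for two or more.

For one period, with positive arrival and defection rates and strictly ordered severities, the cost is a constant plus three nonnegative penalties. This identity leaves at most three candidate allocations. It also yields their preference order, with ties resolved toward the later combination. For each $n\ge2$, we give an $n$-period instance whose optimal policies are all non-extreme in period $n-1$.

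A weaker statement holds if low-severity demand always exceeds capacity and the COVID share of patients changing severity is exogenous. Some optimal policy then has, for every $k$, at most $k$ partially served queues in its last $k$ periods.

*Key words:* hospital capacity management, fluid models, extreme points, counterexample

## 1. Introduction

A hospital short of staff must decide whom to turn away, and those patients may return in worse condition. Deshpande et al. (2022), henceforth DMSS, capture this feedback in a fluid model of an emergency department (ED), a COVID clinic and a non-COVID clinic. They divide the nonconvex feasible region into sixteen *combinations* and list the candidate extreme points of each. Their Theorems 1–4 solve the single-period problem. Their Theorem 5 asserts that the same candidates suffice when unserved patients carry over between periods.

We ask how directly these statements can be proved. The single-period results follow from one change of variables. Theorem 5 cannot be proved at full strength, because it fails for every horizon of two or more periods.

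### 1.1. Related Literature and Contributions

**The original analysis.** The model, the combinations and the preference order are due to DMSS. So are two observations used here: combinations 9–16 are linear in the flows, and a congested clinic wastes capacity by generating severe cases. DMSS treat linear and nonlinear combinations separately and order them through pairwise dominance arguments. We know of no other proof of their results.

**Fluid scheduling.** Pricing a patient class by its eventual cost underlies the $c\mu/\theta$ rule of Atar et al. (2010) and its extension to changing severities by Hu et al. (2022). Our penalties are prices of this kind, or reduced costs in the language of linear programming. In a different multi-period fluid model, Talpur and Sarhangian (2026) exhibit optimal allocations that depart from strict priority.

**Multi-period linear programs.** Our last theorem uses the classical count of positive variables in a basic solution, as in Dantzig (1955) and Manne (1958).

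Under the assumptions of Section 2, our contributions are the following.

1. For *one period*, we prove that an extreme point is optimal (Theorem 1) and derive the preference order (Theorem 2). One identity and three inequalities replace the combination-by-combination analysis.
2. For *several periods*, we disprove Theorem 5 of DMSS and its two-period case, their Proposition 1 (Theorem 3).
3. As a *partial repair*, we bound the number of partially served queues when low-severity demand exceeds capacity and the COVID share of evolving patients is exogenous (Theorem 4).

No proof below relies on a result of DMSS.

## 2. Fluid Model Framework

We restate the model of DMSS in compact notation.

### 2.1. Flow Equations

The patient classes are $1$ (high severity), $C$ and $N$ (medium severity, with and without COVID), and $3$ (low severity). The index $j$ ranges over $\{C,N\}$. A subscript $2$ on a flow or population denotes the sum over $j$.

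Arrival rates are $\lambda_1,\lambda_2,\lambda_3>0$, with total $\Lambda$. We have $\lambda_j=q_j\lambda_2$, where $q_C,q_N>0$ sum to one. Patients who are turned away wait in repositories of sizes $H_1,H_C,H_N,H_3$. At severity $i$ they retry at rate $\beta_i\ge0$, defect at rate $\sigma_i>0$, and move to an adjacent level $i'$ at rate $\delta_{ii'}\ge0$. Level $0$ is death and level $4$ is recovery. Put
$$\ell_i=\sigma_i+\delta_{i,i-1}+\delta_{i,i+1},\qquad m_i=\ell_i+\beta_i .$$

The *efficiency* of a queue is the fraction of those considering it who join. It is $\alpha_1$ at the high-priority ED queue, $\alpha_2$ and $\alpha_3$ for the two severities at the low-priority ED queue, and $\alpha_j$ at clinic $j$. We use *full* for efficiency $1$, *closed* for $0$, and *fractional* otherwise.

Let $Q_j$ be the queue length at clinic $j$. Deterioration in these queues creates a high-severity flow $e=\delta_{21}(Q_C+Q_N)$. The demands $D$, service rates $\mu$ and rejected flows $u$ are
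$$D_1=\lambda_1+\beta_1H_1+e,\qquad D_j=\lambda_j+\beta_2H_j,\qquad D_3=\lambda_3+\beta_3H_3,\tag{1}$$
$$\mu_1=\alpha_1D_1,\qquad \mu_j=\alpha_j[1-(1-p)\alpha_2]D_j,\qquad \mu_{23}=\alpha_3D_3+\alpha_2\sum_j(1-p\alpha_j)D_j,\tag{2}$$
$$u_1=(1-\alpha_1)D_1,\qquad u_j=(1-\alpha_2)(1-\alpha_j)D_j,\qquad u_3=(1-\alpha_3)D_3,\tag{3}$$
where $p\in[0,1]$ is the fraction of patients who call first. With $F=\delta_{12}H_1+\delta_{32}H_3$, the repositories satisfy
$$m_1H_1=u_1+\delta_{21}H_2,\qquad m_2H_j=u_j+q_jF,\qquad m_3H_3=u_3+\delta_{23}H_2.\tag{4}$$

A queue that admits everyone is empty. Any other queue has length equal to its service rate times a positive waiting threshold. The threshold is $\tau$ at both clinics and $\tau_1$ at the high-priority queue. At the low-priority queue it is $\tau_3$ if $\alpha_3<1$, and $\tau_2$ otherwise. Put $\theta=\delta_{21}\tau$.

The ED priority rule permits four states. Together with the set of full clinics, they define the combinations.

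**Table 1.** The combinations of DMSS. Columns give the set of full clinics, and $0\le a<1$.

| $(\alpha_1,\alpha_2,\alpha_3)$ | $\emptyset$ | $\{N\}$ | $\{C\}$ | $\{C,N\}$ |
|---|---|---|---|---|
| $(a,0,0)$ | 16 | 14 | 15 | 13 |
| $(1,0,a)$ | 12 | 10 | 11 | 9 |
| $(1,a,1)$ | 8 | 6 | 7 | 5 |
| $(1,1,1)$ | 4 | 2 | 3 | 1 |

### 2.2. Optimization Problem

The severity weights satisfy $1>s_1>s_2>s_3>0$. Write $H=(H_1,H_2,H_3)$. Given a capacity $\Gamma\ge0$, problem $\mathcal P$ minimizes
$$J=c\cdot H,\qquad c=(s_1\sigma_1+\delta_{10},\ s_2\sigma_2,\ s_3\sigma_3),$$
over nonnegative solutions of the system above with $\mu_1+\mu_{23}+\mu_C+\mu_N\le\Gamma$.

For $\Gamma<\Lambda$, the *extreme points* listed by DMSS are the solutions that use all capacity and have at most one fractional efficiency. In combinations 6–8, that efficiency must be $\alpha_2$.

Let $y=D-u$ denote the served flows. By (2) and (3), the capacity used is $y_1+y_2+y_3$. Equations (1) and (4) give
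$$y_1=\lambda_1+e+\delta_{21}H_2-\ell_1H_1,\qquad y_j=\lambda_j+q_jF-\ell_2H_j,\qquad y_3=\lambda_3+\delta_{23}H_2-\ell_3H_3,\tag{5}$$
$$y_j+\frac{\ell_2}{m_2}u_j=T_j,\qquad\text{where } T_j=\lambda_j+\frac{q_j\beta_2F}{m_2}.\tag{6}$$
Thus $y_j\le T_j$, with equality when clinic $j$ is full. Finally, define the *wasted capacity*
$$v=\Gamma-(y_1+y_2+y_3)+e\ \ge\ e.$$

## 3. Analytical Characterization of the Single-Period Problem

**Theorem 1.** *Under the assumptions of Section 2:*

*(i) The sixteen combinations partition the feasible set of $\mathcal P$. Combinations 1–5 are feasible exactly when $\Gamma\ge\Lambda$, and they are then optimal.*

*(ii) If $\Gamma<\Lambda$, the minimum is attained at an extreme point, which can be found by comparing at most three entries of Table 2.*

*(iii) The optimal cost is piecewise affine in $(\lambda_1,\lambda_2,\lambda_3,\Gamma)$.*

We first express the cost through $u_1$, $y_3$ and $v$ (Lemma 1). We then construct solutions in which at most one of these is positive (Lemma 2), and show that no solution does better.

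### 3.1. Cost Decomposition

By symmetry, assume $q_C\ge q_N$. Let $S_0,\dots,S_3$ be the column headings of Table 1, in order. Put $\xi_k=\sum_{j\in S_k}q_j$ and $T=T_C+T_N>0$, so that $T_j=q_jT$. Define
$$\Phi_k=y_2-\xi_kT .$$
This is nonincreasing in $k$. By (6), $\Phi_3\le0$, and
$$\Phi_h=\sum_{j\notin S_h}y_j\ge0\qquad\text{if $S_h$ is the set of full clinics.}\tag{7}$$

**Lemma 1.** *There are constants $\rho,\pi_1,\pi_3,\gamma_k,A_k,B_k,\eta>0$ and $\varepsilon\ge0$, independent of $\lambda$ and $\Gamma$, and linear functions $\Gamma_k$ of $\lambda$, such that $\pi_3<\rho B_k$ and every feasible solution satisfies*
$$J=\rho(\Lambda-\Gamma)-\pi_3\lambda_3+P,\qquad\text{where } P=\pi_1u_1+\pi_3y_3+\rho v,\tag{8}$$
$$\Phi_k=\gamma_k(\Gamma-\Gamma_k+A_ku_1-B_ky_3-v),\tag{9}$$
$$u_3=\eta(Y+\varepsilon v-y_3)\quad\text{if }u_1=0,\qquad\text{where } Y=\lambda_3+\varepsilon(\Lambda-\Gamma).\tag{10}$$

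*Proof of Lemma 1.* Put
$$\kappa=(\sigma_1+\delta_{10},\ \sigma_2,\ \sigma_3+\delta_{34}),\qquad g=\Big(\frac{\delta_{21}}{m_1},\,1,\,\frac{\delta_{23}}{\ell_3}\Big),\qquad K=\kappa\cdot g,$$
and let $w=u_1/m_1$ and $z=(\lambda_3-y_3)/\ell_3$. The first equation of (4) and the last of (5) give $H=H_2g+(w,0,z)$. Summing (5) gives
$$\Lambda-\Gamma+v=\kappa\cdot H=KH_2+\kappa_1w+\kappa_3z.\tag{11}$$

Let $\rho=(c\cdot g)/K$. This is a weighted mean of the three ratios
$$c_1/\kappa_1\ge s_1,\qquad c_2/\kappa_2=s_2,\qquad c_3/\kappa_3\le s_3,$$
with positive weight on the middle one. Hence $\pi_1=(c_1-\rho\kappa_1)/m_1$ and $\pi_3=(\rho\kappa_3-c_3)/\ell_3$ are positive. Since $(c-\rho\kappa)\cdot g=0$,
$$J=\rho\,\kappa\cdot H+(c-\rho\kappa)\cdot(w,0,z),$$
which is (8).

Next, with $\bar\delta=\delta_{12}g_1+\delta_{32}g_3\le\delta_{21}+\delta_{23}<\ell_2$, we have
$$F=\bar\delta H_2+\delta_{12}w+\delta_{32}z.\tag{12}$$
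By (5) and (6), $\Phi_k=(1-\xi_k)\lambda_2+\nu F-\ell_2H_2$, where $\nu=1-\xi_k\beta_2/m_2\in(0,1]$. Substituting (12) and eliminating $H_2$ by (11) gives (9), with
$$\gamma_k=\frac{\ell_2-\nu\bar\delta}{K},\qquad A_k=\frac{\kappa_1+\nu\delta_{12}/\gamma_k}{m_1},\qquad B_k=\frac{\kappa_3+\nu\delta_{32}/\gamma_k}{\ell_3},$$
$$\Gamma_k=\Lambda-B_k\lambda_3-(1-\xi_k)\lambda_2/\gamma_k .$$
In particular, $\pi_3<\rho\kappa_3/\ell_3\le\rho B_k$.

Finally, (4) gives $u_3=m_3z+\beta_3g_3H_2$. When $w=0$, eliminating $H_2$ gives (10), with $\eta=(m_3-\beta_3g_3\kappa_3/K)/\ell_3\ge1$ and $\varepsilon=\beta_3g_3/(K\eta)$. ∎

It therefore suffices to minimize the *penalty* $P$. Its three terms charge for rejecting severe patients, serving mild patients and wasting capacity.

### 3.2. Three Candidate Solutions

Let *corner $k$* be the allocation with ED state $(1,0,0)$, the clinics in $S_k$ full, and the other clinics closed. It has $u_1=y_3=e=\Phi_k=0$, so by (9) it uses capacity $\Gamma_k$. Each candidate adjusts a corner to use capacity exactly $\Gamma$. Put $\vartheta_k=\theta\gamma_k/(1+\theta\gamma_k)$.

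**Table 2.** Candidate solutions. In each, $S_k$ is the set of full clinics.

| Name | Adjustment of corner $k$ | Range | Penalty |
|---|---|---|---|
| $E_k$ | give the surplus to the ED | $\Gamma_k\le\Gamma<\Lambda$ | $\pi_3\min\{(\Gamma-\Gamma_k)/B_k,\ Y\}$ |
| $W_k$, $k\le2$ | partly open one more clinic | $\Gamma_k\le\Gamma<\Gamma_{k+1}$ | $\rho\vartheta_k(\Gamma-\Gamma_k)$ |
| $R_k$ | take the shortfall from the ED | $\underline\Gamma_k\le\Gamma<\Gamma_k$ | $\pi_1(\Gamma_k-\Gamma)/A_k$ |

Here $\underline\Gamma_k$ is the capacity used when the ED of corner $k$ is closed. In particular, $\underline\Gamma_0=0$.

**Lemma 2.** *We have $0<\Gamma_0<\Gamma_1\le\Gamma_2<\Gamma_3<\Lambda$, and each $\underline\Gamma_k$ is linear in $\lambda$. Moreover:*

*(a) Each candidate exists on its range, is an extreme point, and has the stated penalty. The candidate $E_k$ has $\alpha_3=1$ exactly when $B_kY\le\Gamma-\Gamma_k$.*

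*(b) If some feasible solution has $\Phi_k\ge0$, then $\Gamma\ge\underline\Gamma_k$.*

The proof, in Appendix A, uses the intermediate value theorem and Lemma 1.

*Proof of Theorem 1.* The partition is Table 1. In combinations 1–5 we have $u=0$, so summing (4) gives $H=0$. The cost is then zero and the capacity used is $\Lambda+e$. Choosing all efficiencies in $\{0,1\}$ makes $e=0$. This proves (i).

For (ii), first suppose $\Gamma_k\le\Gamma<\Gamma_{k+1}$ with $k\in\{0,1,2\}$. Take any feasible solution, and let $S_h$ be its set of full clinics. At least one of the following cases applies.

1. **$h\ge k+1$.** Then $\Phi_{k+1}\ge\Phi_h\ge0$, so $R_{k+1}$ exists by Lemma 2(b). By (9), $A_{k+1}u_1\ge\Gamma_{k+1}-\Gamma$. Hence $P\ge P(R_{k+1})$.

2. **$\alpha_3=1$.** Then $u_1=u_3=0$, so $y_3\ge Y$ by (10). Hence $P\ge\pi_3Y\ge P(E_k)$.

3. **$h\le k$ and $\alpha_3<1$.** Then $\alpha_2=0$ and $\mu_j=y_j$, so (7) gives $v\ge e=\theta\Phi_h\ge\theta\Phi_k$. By (9), $v\ge\vartheta_k(\Gamma-\Gamma_k-B_ky_3)^+$. Hence
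$$P\ge\min\{\pi_3/B_k,\ \rho\vartheta_k\}\,(\Gamma-\Gamma_k)\ge\min\{P(E_k),P(W_k)\}.$$

So the cheapest of $E_k$, $W_k$ and, if it exists, $R_{k+1}$ is optimal.

If $\Gamma<\Gamma_0$, Case 1 applies to every solution with $k=-1$, so $R_0$ is optimal. If $\Gamma_3\le\Gamma<\Lambda$, then $\Phi_3\le0$ gives $B_3y_3+v\ge\Gamma-\Gamma_3$. Since $\rho>\pi_3/B_3$, it follows that $P\ge P(E_3)$. This proves (ii).

Part (iii) follows from (8) and Table 2. ∎

**Remark.** The structure described in Theorems 2 and 3 of DMSS is also visible here. In combinations 9–16, $\alpha_2=0$ and the constraints are linear in the flows and repository sizes. If $\Gamma<\Lambda$ and one of combinations 6–8 is feasible, with full clinics $S_k$, then $y_3\ge Y$ and $\Phi_k\ge0$ give $B_kY\le\Gamma-\Gamma_k$. So $E_k$ belongs to that combination, and it is optimal there by Case 2.

### 3.3. Preference Order

Combinations can tie, and DMSS resolve the tie between 8 and 6 in favor of 6. We resolve every tie in the same direction: *the* optimal combination is the last one in the list below that contains an optimal solution.

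**Theorem 2.** *Under the assumptions of Section 2, let $q_C>1/2$. As $\Gamma$ increases, the optimal combination moves only forward in the list*
$$16,\quad 12,\ 8,\ 14,\quad 10,\ 6,\ 15,\quad 11,\ 7,\ 13,\quad 9,\quad 1 .$$
*For $q_C<1/2$, interchange $(14,10,6)$ with $(15,11,7)$.*

*Proof of Theorem 2.* By the preceding proof, the optimal combination is 9 on $[\Gamma_3,\Lambda)$ and 1 thereafter.

Suppose $\Gamma<\Gamma_{k+1}$, with $k\in\{-1,0,1,2\}$. Consider a solution whose combination comes after that of $R_{k+1}$. It has $h\ge k+1$, so $u_1>0$ as in Case 1. Its position in the list then forces $h\ge k+2$. Thus $\Phi_{k+1}>0$, and the solution is strictly worse than $R_{k+1}$.

The optimal combination is therefore 16 for $\Gamma<\Gamma_0$. On $[\Gamma_k,\Gamma_{k+1})$, it lies in the triple $(12,8,14)$, $(10,6,15)$ or $(11,7,13)$, for $k=0,1,2$ respectively. It remains to order each triple.

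By Case 1, the third member is optimal exactly when $\Gamma\ge\underline\Gamma_{k+1}$ and
$$\min\{P(E_k),P(W_k)\}-P(R_{k+1})\ge0 .$$
The left side is concave in $\Gamma$, and its formula is nonnegative at $\Gamma_{k+1}$. So once these conditions hold, they hold on the rest of the interval.

Before that point, Case 2 and Lemma 2(a) show that the second member is optimal exactly when
$$\pi_3Y\le\min\{\pi_3/B_k,\ \rho\vartheta_k\}\,(\Gamma-\Gamma_k).$$
The left side is nonincreasing in $\Gamma$ and the right side is nondecreasing, so this condition also persists. Exchanging $C$ and $N$ gives the case $q_C<1/2$. ∎

## 4. The Multi-Period Problem

### 4.1. Formulation

Period $r=1,\dots,n$ has its own parameters, capacity and length $t_r$. The *buffer* $b_f^r$ of class $f$ consists of its repository and its queued patients. The low-priority ED queue counts toward class 3 if $\alpha_3<1$. Otherwise it is divided between $C$ and $N$, by a rule that plays no part below.

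In period $r+1$, the arrival rate of class $f$ is increased by $b_f^r/t_{r+1}$. Up to a constant factor, the objective of DMSS is
$$Z=\sum_{r=1}^n t_rJ^r+\sum_{i=1}^3s_ib_i^n .$$

Carryover changes the COVID share of medium-severity arrivals. One may use either this effective share or the exogenous one as $q_j$ in (4). The next theorem holds under both readings.

### 4.2. Failure of Extreme-Point Optimality

**Theorem 3.** *For every $n\ge2$, there is an $n$-period instance with positive arrival, retrial, defection and evolution rates in which an optimal policy exists, and every optimal policy has $\alpha_C=\alpha_N=1/7$ in period $n-1$. In particular, no optimal policy uses an extreme point in that period.*

*Proof of Theorem 3.* First let $n=2$. In both periods, set every retrial, defection and evolution rate to $1/10$, and take
$$(s_1,s_2,s_3)=(0.8,\,0.7,\,0.5),\qquad q_C=\tfrac12,\qquad\tau=2.$$
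In the parameters of DMSS, this $\tau$ comes from service reward $0.7$ and indifference factor $1/2$. The value of $p$ and the ED thresholds are irrelevant. The remaining data are as follows.

| Period | Length | Exogenous $(\lambda_1,\lambda_2,\lambda_3)$ | Capacity |
|---|---|---|---|
| 1 | 20 | $(6,100,50)$ | 40 |
| 2 | 10 | $(10,56,140)$ | 90 |

Put $X=H/10$. In either period, $10J=18X_1+7X_2+5X_3$. With $\lambda$ the effective arrival rates, (4) and (5) give
$$\begin{aligned}3X_1-X_2&=\lambda_1+e-y_1,\\ 3X_2-X_1-X_3&=\lambda_2-y_2,\\ 3X_3-X_2&=\lambda_3-y_3,\\ 4X_1-X_2&=u_1 .\end{aligned}\tag{13}$$
From now on, primes mark period 2.

**Step 1: a lower bound.** The cost of period 2, including the terminal term, is at least $26X_1'+14X_2'+10X_3'$. Adding the equations (13) with weights $(11,11,7,1)$ shows that this equals
$$11\lambda_1'+11\lambda_2'+7\lambda_3'-990+u_1'+4y_3'+11v' .$$
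The carryover rule gives $\lambda_1'\ge10+X_1$, $\lambda_2'\ge56+X_2+e$ and $\lambda_3'\ge140+X_3$. Adding the cost $20J$ of period 1, we obtain
$$Z\ge716+(47X_1+25X_2+17X_3+11e)+u_1'+4y_3'+11v' .$$

In period 1, each of $\lambda_C,\lambda_N,\lambda_3$ exceeds the capacity. Hence $\alpha_3<1$, $\alpha_2=0$, and neither clinic is full, so $e=y_2/5$. Let $\iota=40-(y_1+y_2+y_3)\ge0$. Adding the equations (13) with weights $(14,19,12,6)$ shows that the bracket equals $2024+6u_1+2y_3+14\iota$. Every policy therefore satisfies
$$Z\ge2740+6u_1+2y_3+14\iota+u_1'+4y_3'+11v'.\tag{14}$$

**Step 2: the bound is attained.** Substitution in (1)–(4) verifies the following policy, in which the ED queues are empty.

| | Period 1 | Period 2 |
|---|---|---|
| Effective $(\lambda_1,\lambda_C,\lambda_N,\lambda_3)$ | $(6,50,50,50)$ | $(20,50,50,170)$ |
| $(\alpha_1,\alpha_2,\alpha_3,\alpha_C,\alpha_N)$ | $(1,0,0,\frac17,\frac17)$ | $(1,0,0,1,0)$ |
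| $(\mu_1,\mu_{23},\mu_C,\mu_N)$ | $(20,0,10,10)$ | $(30,0,60,0)$ |
| $(Q_C,Q_N)$ | $(20,20)$ | $(0,0)$ |
| $(H_1,H_C,H_N,H_3)$ | $(100,200,200,300)$ | $(100,100,300,700)$ |
| $J$ | 61 | 81 |

Its terminal cost is $710$, so $Z=1220+810+710=2740$.

**Step 3: the first-period allocation is forced.** In any optimal policy, all six variables in (14) vanish. In particular, $e'=0$. Solving (13) with the capacity equation, first in period 1 and then in period 2, gives
$$X=(10,40,30),\quad y_2=20,\quad \lambda'=(20,100,170),\quad X'=(10,40,70),\quad y_2'=60 .$$
By (6), $T_j'=\lambda_j'+20q_j'$, so $T_C'+T_N'=120$.

Since $y_3'=0$, we have $\alpha_2'=0$. Since $e'=0$, each clinic is closed or full. Thus $y_j'\in\{0,T_j'\}$, and $y_2'=60$ forces $T_C'=T_N'=60$. Whether $q_j'$ is $1/2$ or $\lambda_j'/100$, this gives $\lambda_C'=\lambda_N'=50$.

In period 1, (5) reads $y_j=70-3X_j$. The carryover rule now gives
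$$50=\lambda_j'=28+\frac{70-y_j}{3}+\frac{y_j}{5}.$$
Hence $y_j=10$, $D_j=70$ and $\alpha_j=1/7$ at both clinics. This allocation is the midpoint of the two extreme points of combination 12 with $(\mu_C,\mu_N)=(20,0)$ and $(0,20)$.

**Step 4: longer horizons.** Prepend $n-2$ periods in which capacity exceeds total demand. They can be run at zero cost with no carryover. Any carryover into period $n-1$ leaves the argument of Step 1 valid and strictly raises the bound (14), because the weights $14,19,12$ are positive. An optimal policy therefore has no such carryover, and Step 3 applies. ∎

The optimal split makes one clinic's next-period demand exactly fill the capacity left by the ED, so that no clinic queue forms. DMSS call such an allocation a *switching point*. The last lemma in the proof of their Proposition 1 discards these points, on the ground that shifting carryover between the clinics cannot lower the later cost. The example shows that it can.

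### 4.3. A Weaker Structural Result

Theorem 5 of DMSS would allow at most one fractional efficiency in each period. Under two further assumptions, a cumulative version of this bound holds.

**Theorem 4.** *Suppose that the assumptions of Section 2 hold in every period, that $\lambda_3>\Gamma$ in every period, and that the shares $q_j$ in (4) are exogenous. Then some optimal policy has, for every $k\le n$, at most $k$ fractional efficiencies in its last $k$ periods.*

The proof is in Appendix B. The two-period instance above, read with exogenous shares, satisfies these assumptions. It attains the bound for $k=2$ with both fractional efficiencies in the same period.

## 5. Conclusions and Extensions

In one period, the hospital's avoidable cost has three sources: rejected severe patients, served mild patients and wasted capacity. When capacity is short, some optimal allocation incurs at most one of them. Comparing these alternatives gives both extreme-point optimality and the preference order.

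Over several periods, an interior allocation can be strictly better because it matches later demand to later capacity. Enumerating single-period extreme points can therefore miss the optimum. We have not determined whether Theorem 4 holds without its two additional assumptions.

## Appendix A. Proofs for the Single-Period Problem

*Proof of Lemma 2.* Fix efficiencies such that either $\alpha_1=1$ or each clinic is closed or full. Then $e$ drops out of (3), and (4) becomes a linear system in $(H_1,H_C,H_N,H_3)$ with a nonnegative right side. Its matrix has nonpositive off-diagonal entries and positive column sums, so its inverse is nonnegative by the Neumann series.

There is thus a unique solution. It is nonnegative, linear in $\lambda$ and continuous in the efficiencies. Taking $\Gamma$ to be the capacity it uses, we may apply Lemma 1 with $v=e$.

In particular, the corners exist, $\Gamma_k>0$, and $\underline\Gamma_k$ is linear in $\lambda$. At corner $k\le2$,
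$$(\xi_k-\xi_{k+1})T=\Phi_{k+1}=\gamma_{k+1}(\Gamma_k-\Gamma_{k+1}),$$
so the $\Gamma_k$ are ordered as the $\xi_k$ are. Also $\Gamma_3=\Lambda-B_3\lambda_3<\Lambda$.

(a) We follow three paths from corner $k$. Along each, at most one efficiency is fractional and the capacity used varies continuously. The intermediate value theorem then gives a solution that uses exactly $\Gamma$.

- **$E_k$.** Raise $\alpha_3$ to 1, and then raise $\alpha_2$ to 1. The capacity used runs from $\Gamma_k$ to $\Lambda$, with $u_1=v=0$. Both $\Phi_k$ and $u_3$ are nonnegative. The former vanishes in the first stage and the latter in the second. By (9) and (10), $y_3=\min\{(\Gamma-\Gamma_k)/B_k,Y\}$. Moreover, $\alpha_3=1$ exactly when $y_3=Y$.

- **$W_k$.** Raise $\alpha_j$ toward 1 for the clinic $j\in S_{k+1}\setminus S_k$. The repository sizes tend to those of a later corner. The capacity used, $\Lambda+e-\kappa\cdot H$, therefore tends to at least $\Gamma_{k+1}$. Along the path, $u_1=y_3=0$ and $v=\theta\Phi_k$. By (9), $v=\vartheta_k(\Gamma-\Gamma_k)$.

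- **$R_k$.** Lower $\alpha_1$ to 0. The capacity used runs from $\Gamma_k$ to $\underline\Gamma_k$, with $y_3=v=\Phi_k=0$. By (9), $u_1=(\Gamma_k-\Gamma)/A_k$.

(b) Underline the quantities at the end of the last path. Suppose that $\Gamma<\underline\Gamma_k$ and that a feasible solution has $\Phi_k\ge0$. By (9),
$$A_ku_1\ge\Gamma_k-\Gamma>A_k\underline u_1>0,$$
so $\alpha_1<1$ and $y_3=\underline y_3=0$.

By (12), $F$ is nondecreasing in $u_1$ and in $H_2$. Likewise, $y_2=\lambda_2+F-\ell_2H_2$ is nondecreasing in $u_1$ and decreasing in $H_2$. If $H_2\le\underline H_2$, it follows that $y_2\ge\underline y_2$. Otherwise $T\ge\underline T$, and again $y_2\ge\xi_kT\ge\xi_k\underline T=\underline y_2$. Thus $\Gamma\ge y_2\ge\underline y_2=\underline\Gamma_k$, a contradiction. ∎

## Appendix B. Proofs for the Multi-Period Problem

*Proof of Theorem 4.* Since $\lambda_3>\Gamma$, every policy has $\alpha_3<1$ and $\alpha_2=0$. Service rates therefore equal served flows.

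In each period, declare some of the queues $1,C,N$ to be full. For a declared queue $f$, set $u_f$ and its length to zero. Give every other queue its threshold length, and set $y_3=0$ if queue 1 is not declared. Because the $q_j$ are exogenous, (4) makes the repository sizes fixed linear functions of $u$, with nonnegative coefficients as in Appendix A.

Each sequence of declarations thus defines a linear program with a nonnegative objective. Its variables are $y_f,u_f\ge0$ for $f\in\{1,C,N,3\}$ and the idle capacity $\iota\ge0$, omitting those set to zero. It has five equations per period:
$$y_f+u_f=D_f\quad(f=1,C,N,3),\qquad\sum_fy_f+\iota=\Gamma .$$
Every policy, including the one that closes all queues, is feasible at the same cost for one of these finitely many programs.

A feasible standard-form linear program that is bounded below has an optimum whose positive variables have linearly independent columns (Bertsimas and Tsitsiklis 1997, Chapter 2). Take such an optimum of the best program. The variables of the last $k$ periods occur only in the last $5k$ equations, so at most $5k$ of them are positive. Each of the $4k$ pairs $(y_f,u_f)$ contains a positive variable, since $D_f>0$. Hence at most $k$ pairs contain two, and at most $k$ of the efficiencies $y_f/D_f$ are fractional.

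This optimum is a policy, except that an undeclared queue may have efficiency 1 and positive length. To correct this, keep all efficiencies fixed. Equations (1)–(4), the queue lengths and the carryovers form a system $\mathbf x=M\mathbf x+\mathbf a$ with $M,\mathbf a\ge0$. Emptying the offending queues replaces $M$ by a matrix $M'$ with $0\le M'\le M$.

Starting from the optimum, the iteration $\mathbf x\mapsto M'\mathbf x+\mathbf a$ decreases to a nonnegative fixed point. That point is a policy with the same efficiencies, and neither its capacity use nor its cost is larger. It is therefore optimal. ∎
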